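\documentclass[onecolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Repair Traffic of Multiple Descriptions\\ on Distributed Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source is kept on several servers as multiple descriptions, so that reading more servers gives a better reproduction. We ask how many bits the surviving servers must send to rebuild a single failed server, when all of them can help and storage is not limited. For a Gaussian source with mean-squared distortion and three servers, we find the whole region of repair traffic for any nondegenerate distortion constraints. For $n$ servers we solve two Gaussian cases. With constraints on the single servers and on the full set, we find the minimum total traffic. With one constraint on all sets of $k$ servers and one on the full set, we find the minimum traffic per repair, allowing a reliable repair server of any size. In these cases functional repair does no better than exact repair. For any memoryless source with bounded distortion measures and symmetric constraints, we show that exact repair without a repair server reaches its minimum traffic by plain copying.
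\end{abstract}

\section{Introduction}

A storage system that spreads a file over $n$ servers normally returns all of it or nothing. For sources such as audio and video one can ask for a gradual loss instead, by letting each server hold one description of a multiple description code \cite{EC,Ozarow}. A single server then gives a rough reproduction, and further servers improve it.

Servers fail, and their contents must be rebuilt. H{\o}st-Madsen, Yang, Kim and Lee \cite{HYKL} asked how much extra \emph{storage} this takes for multiple descriptions. Repair has a second cost, which they do not count: the \emph{traffic}, or repair bandwidth, from the surviving servers. Their repair decodes every codeword held by the survivors, so restoring one description takes enough data for the best reproduction the survivors can give. In lossless storage such a download is known to be wasteful \cite{Dimakis}. One could cut the source into layers and protect each layer with a lossless regenerating code, but we will see that this also wastes traffic.

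We therefore ask for the least traffic with which multiple descriptions can be maintained. One server fails at a time, all survivors may help, and storage is unrestricted. Following \cite{HYKL}, we distinguish several versions.
\begin{enumerate}
\item The information used for repair may come
\begin{enumerate}
\item from the survivors alone (distributed repair), or
\item also from a reliable repair server that is not read in normal operation.
\end{enumerate}
\item The new server may be required
\begin{enumerate}
\item to hold what the failed server held (exact repair), or
\item only to keep the distortion constraints satisfied, however many failures follow (functional repair).
\end{enumerate}
\end{enumerate}

For a unit variance Gaussian source with mean-squared distortion we give three exact solutions. Theorem \ref{three.thm} is the traffic region for distributed repair of three servers, where server $i$ must give distortion $D_i$, any two must give $D_0$, and $0<D_0<D_i<1$. Theorem \ref{total.thm} is the minimum total traffic for distributed repair of $n$ servers with individual and central distortions. Theorem \ref{node.thm} is the minimum traffic for two symmetric distortion levels and a repair server of any size. Each is achieved with exact repair and has a converse that holds for functional repair. For general sources with bounded distortion measures, Theorem \ref{copy.thm} reduces symmetric exact distributed repair to a multiple description problem without repair.

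Earlier work on repairing multiple descriptions is mainly about storage. The paper \cite{HYKL} finds the optimum size of the repair server for two Gaussian descriptions and achievable rates for $n$; see also its journal version \cite{HYKL2}. Chan and Ho \cite{ChanHo} study a repair server without obtaining a single-letter region, and \cite{KCO} designs index assignments for repair. We know of no earlier determination of the traffic for lossy descriptions. The closest results on traffic are for independent lossless layers \cite{TianLiu,SLT}, where coding the layers separately minimizes the traffic of exact repair \cite{SLT}.

Several of our tools are borrowed. Storing one packet at each pair of servers is the repair-by-transfer layout of \cite{Shah}. The Gaussian test channels and the binning of symmetric descriptions come from \cite{PPR,WV1,WV2}. Conditioning on a noisy copy of the source is due to Ozarow \cite{Ozarow}, and the use of several such copies with a saddle point argument is due to Chen \cite{Chen}.

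From now on servers are called nodes. We write $I_k=\{1,\ldots,k\}$ and $M_J=(M_j)_{j\in J}$. Logarithms are to base 2.

\section{Problem Description}

The source $X^l$ is i.i.d. Each \emph{operational node} $i\in I_n$ stores a finite-valued function $M_i$ of $X^l$. The \emph{repair node} stores a function $M_0$ of at most $lR_r$ bits and never fails. In distributed repair $M_0$ is constant. For each set $J\subset I_n$ that carries a constraint, a decoder must reproduce $X^l$ from $M_J$ within a given expected distortion per letter.

When node $i$ fails, each survivor $j$ sends a fixed-length message $S_{ji}$ computed from $M_j$. The \emph{download} $V_i=(S_{ji})_{j\neq i}$ has at most $l\gamma_i$ bits, and we call $\gamma_i$ the traffic of node $i$. The new content is computed from $V_i$ and $M_0$. Reading $M_0$ is not counted as traffic.

In \emph{exact repair} the new content equals $M_i$ for every source sequence. In \emph{functional repair} it may differ, and the messages, repair functions and decoders may depend on which nodes have failed so far and in what order. The traffic and distortion constraints must then hold along every finite sequence of failures. Exact repair is a special case.

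Parameters are \emph{achievable} if for every $\epsilon>0$ some code meets all rate and distortion constraints within $\epsilon$. The achievable set is closed, and convex by time sharing. Our lower bounds are continuous in the parameters, so we leave $\epsilon$ out of the converses.

Except in Theorem \ref{copy.thm}, $X$ is standard Gaussian and distortion is mean-squared error. We describe a distortion $D$ by its signal-to-noise ratio (SNR) $s=1/D-1$, and put
\[
L_\tau(s)=\tfrac12\log(1+\tau s),\qquad \phi_\tau(s)=\frac{s}{1+\tau s}.
\]
Thus $L_1(s)=\frac12\log(1/D)$ is the rate-distortion function. We will use the identity
\begin{equation}
L_\tau(s)=L_\tau(u)+L_\sigma(s-u),\qquad \sigma=\frac{\tau}{1+\tau u}.\label{shift.eq}
\end{equation}

\begin{rem}\label{SW.rem}
We use the Slepian--Wolf theorem \cite{SW} in the following form. Let $K_0,K_1,\ldots,K_N$ be finite-valued functions of a source block. Over many blocks, bin each $K_e$, $e\geq1$, independently at random with $b_e$ bits per block. A decoder that has $K_0$ and the bin indices for $e\in F$ recovers $K_F$ with vanishing error probability if
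\[
\sum_{e\in F'}b_e>H(K_{F'}|K_{F\setminus F'},K_0)\quad\text{for all nonempty }F'\subset F.
\]
For a single decoder, any total rate above $H(K_F|K_0)$ can be split in this way.

Such errors do not affect achievability. The encoder can tell whether any decoding or exact repair step would fail. If so, it gives every node a reserved symbol, which is passed on in repair and decoded to a fixed sequence. This costs one bit per message. The added distortion vanishes for bounded distortion measures, and in the Gaussian case by the Cauchy--Schwarz inequality. In particular, exact repair is equivalent to the vanishing-error version in \cite{HYKL}.
\end{rem}

\section{Three Nodes}

With two nodes and distributed repair, each node determines the other, so both hold everything. The first real problem has three nodes. Any two of them can simulate the repair of the third and then use any decoder. Constraints on the seven nonempty sets therefore reduce to a distortion $D_i$ for each node $i$ and one distortion $D_0$ for every pair. We first state a coding lemma and a converse lemma, which also serve for general $n$. Both are proved in the Appendix.

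\begin{lem}\label{code.lem}
Let $(X,U_1,\ldots,U_N)$ be Gaussian with nonsingular covariance. For $F\subset I_N$ put
\[
\rho(F)=I(X;U_F)+h(U_F|X)-\sum_{e\in F}h(U_e|X,U_{I_{e-1}}).
\]
For every $\epsilon>0$ there are a length $l$ and finite-valued functions $K_1,\ldots,K_N$ of $X^l$ such that, for every $F$, $H(K_F)\leq l(\rho(F)+\epsilon)$ and $X^l$ can be estimated from $K_F$ with distortion at most $\mathrm{Var}(X|U_F)+\epsilon$.
\end{lem}

We attach each index $e$ to an \emph{edge}, meaning a pair of nodes, and store $K_e$ at both ends. Let $E_i$ be the set of edges at node $i$. Every $K_e$ with $e\in E_i$ survives a failure of node $i$, so by Remark \ref{SW.rem} exact repair is achievable with
\begin{equation}
\gamma_i=\rho(E_i).\label{star.eq}
\end{equation}

Our basic test channel is $U_e=X+Q_e$, with Gaussian noise independent of $X$ and
\begin{equation}
\mathrm{Cov}(Q)=\mathrm{diag}(1/w_e)-\sigma\mathbf{1}\mathbf{1}^T,\qquad w_e>0,\quad\sigma\geq0,\quad\sigma\sum_ew_e<1.\label{cov.eq}
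\end{equation}
This matrix is positive definite. The SNR of $U_F$ is $s_F=\mathbf{1}^T\mathrm{Cov}(Q_F)^{-1}\mathbf{1}$, and the inverse and determinant formulas for a rank-one update give
\begin{equation}
\phi_\sigma(s_F)=\sum_{e\in F}w_e,\qquad h(Q_F)=\sum_{e\in F}\tfrac12\log\frac{2\pi\mathrm{e}}{w_e}-L_\sigma(s_F).\label{noise.eq}
\end{equation}

For the converses, let $Y_\tau=\sqrt{1-\tau}\,X^l+\sqrt{\tau}\,G^l$ for $0\leq\tau\leq1$, where $G^l$ is independent standard Gaussian noise. For a finite-valued function $V$ of $X^l$ put
\[
H_\tau(V)=\tfrac1lH(V|Y_\tau),
\]
and define $H_\tau(V|V')$ likewise. Then $H_0(V)=0$, $H_1(V)=H(V)/l$, and $H_\tau(V)$ is nondecreasing in $\tau$ by data processing.

\begin{lem}\label{conv.lem}
(a) If $X^l$ can be estimated from $V$ with SNR at least $s$, then
\[
H_\tau(V)\geq L_\tau(s),\qquad H_1(V)-H_\tau(V)\geq L_1(s)-L_\tau(s).
\]
(b) If $0\leq\tau'\leq\tau\leq1$ and $H_\tau(V)=L_\tau(w)$ with $w\geq0$, then $H_{\tau'}(V)\geq L_{\tau'}(w)$.
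\end{lem}

The optimum code nests two two-description codes. Nodes 2 and 3 share a description of SNR $u$. Node 1 gets a second description that completes it to SNR $s_0$. This second description is then split in two parts, one shared with node 2 and one with node 3. With $s_i=1/D_i-1$, the costs of the two steps are expressed by
\begin{align*}
A(u,\tau)&=L_\tau(s_0)-L_\tau(s_1)-L_\tau(u),\\
B(u,\tau)&=L_\tau(s_0)+L_\tau(u)-L_\tau(s_2)-L_\tau(s_3),
\end{align*}
and the resulting traffic is
\[
P(u)=\Big(L_1(s_1)+\max_{0\leq\tau\leq1}A(u,\tau),\ \ L_1(s_2)+\max_{0\leq\tau\leq1}B(u,\tau),\ \ L_1(s_3)\Big).
\]
The parameter $u$ ranges from $u_-=\max\{0,s_2+s_3-s_0\}$ to $u_+=\min\{s_2,s_3,s_0-s_1\}$.

\begin{thm}\label{three.thm}
Consider distributed repair of three nodes for the Gaussian source, with $0<D_0<D_i<1$ for $i=1,2,3$. The achievable triples $(\gamma_1,\gamma_2,\gamma_3)$ are the same for exact and functional repair.
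\begin{enumerate}
\item If $2s_0\leq s_1+s_2+s_3$, they are the triples with $\gamma_i\geq\frac12\log(1/D_i)$ for all $i$.
\item Otherwise, they are the triples that are componentwise at least a convex combination of the points $P(u)$, $u_-\leq u\leq u_+$, and the corresponding points for the other five orderings of the nodes.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Assume for now that $2s_0\geq s_1+s_2+s_3$, so that $u_-\leq u_+$. Both $A$ and $B$ have the form $L_\sigma(s)-L_\sigma(p)-L_\sigma(q)$. For $A$ take $(s,p,q,\sigma)=(s_0,s_1,u,\tau)$. For $B$, by (\ref{shift.eq}), take $(s_0-u,s_2-u,s_3-u,\tau/(1+\tau u))$. The derivative in $\sigma$ is a positive multiple of $\phi_\sigma(s)-\phi_\sigma(p)-\phi_\sigma(q)$, which has the sign of
\[
\chi=s-p-q-pq\,\sigma(2+\sigma s).
\]
For $u\in[u_-,u_+]$ we have $\chi\geq0$ at $\sigma=0$. If $pq>0$, then $\chi$ is strictly decreasing in $\sigma$. If $pq=0$, then $\chi>0$ because $s_i<s_0$. Hence $A(u,\cdot)$ and $B(u,\cdot)$ have unique maximizers $\tau(u)$ and $\tau'(u)$ in $[0,1]$, and by uniqueness these are continuous in $u$. At a maximizer either $\chi=0$, or $\chi>0$ and the maximizer is 1.

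\emph{Achievability.} It is enough to achieve $P(u)$ when $0<u<\min\{s_2,s_3\}$. Indeed, if $2s_0>s_1+s_2+s_3$, then $u_-<u_+$, all interior points satisfy this condition, and $P$ is continuous. If $2s_0=s_1+s_2+s_3$, the only point $u=s_0-s_1$ satisfies it.

If $\chi>0$ at the maximizer of $A$, the first coordinate of $P(u)$ is $L_1(s_0)-L_1(u)$, which does not involve $s_1$. We then raise $s_1$ until $\chi=0$ at $\tau=1$. This tightens a constraint and leaves $P(u)$ unchanged. We treat $B$ and $s_2$ in the same way. So we may assume that $\phi_\sigma(s)=\phi_\sigma(p)+\phi_\sigma(q)$ at both maximizers. Then (\ref{cov.eq}) and (\ref{noise.eq}), with weights $\phi_\sigma(q)$ and $\phi_\sigma(p)$, give two pairs of observations of $X$:
\begin{itemize}
\item $(U_a,W)$, with SNRs $u$ and $s_1$, joint SNR $s_0$, and $I(U_a;W|X)=\max_\tau A$;
\item $(U_b',U_c')$, with SNRs $s_3-u$ and $s_2-u$, joint SNR $s_0-u$, and $I(U_b';U_c'|X)=\max_\tau B$.
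\end{itemize}

We now join the pairs. Let $Z$ be the minimum variance unbiased combination of $U_a$ and $W$, and put
\[
W'=\frac{s_0Z-uU_a}{s_0-u}=\kappa W+(1-\kappa)U_a.
\]
Here $\kappa\neq0$ since $s_0>u$. The noise $Z-X$ has variance $1/s_0$ and covariance $1/s_0$ with $U_a-X$. Hence $W'-X$ has variance $1/(s_0-u)$ and is independent of $U_a-X$. The minimum variance unbiased combination of $U_b'$ and $U_c'$ has this same noise variance, and their deviations from it are independent of it and of $X$. We can therefore realize the second pair as $U_b'=W'+\xi_b$, $U_c'=W'+\xi_c$. Here $(\xi_b,\xi_c)$ is independent of $(X,U_a,W)$, and $\alpha\xi_b+(1-\alpha)\xi_c=0$ for some $\alpha$. Define
\[
U_b=W+\xi_b/\kappa,\qquad U_c=W+\xi_c/\kappa.
\]

Since $U_b'=\kappa U_b+(1-\kappa)U_a$, and likewise for $c$, the pair $(U_a,U_b)$ has SNR $u+(s_3-u)=s_3$ and $(U_a,U_c)$ has SNR $s_2$. The triple has SNR $s_0$ and a nonsingular noise covariance. The pair $(U_b,U_c)$ is equivalent to $W$ together with the independent variables $\xi_b,\xi_c$, so its SNR is $s_1$. Use the edges $a=\{2,3\}$, $b=\{1,3\}$, $c=\{1,2\}$, in this order, in Lemma \ref{code.lem}. All distortion constraints hold, and (\ref{star.eq}) gives
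\begin{align*}
\gamma_3&=I(X;U_a,U_b)=L_1(s_3),\\
\gamma_2&=I(X;U_a,U_c)+I(U_b;U_c|X,U_a)=L_1(s_2)+I(U_b';U_c'|X),\\
\gamma_1&=I(X;U_b,U_c)+I(U_a;U_b,U_c|X)=L_1(s_1)+I(U_a;W|X).
\end{align*}
This is $P(u)$.

When $2s_0=s_1+s_2+s_3$ both maximizers are 0, and the traffic is $\gamma_i=L_1(s_i)$. If $2s_0$ is smaller, we raise $s_0$ to this value. Since $V_i$ gives distortion $D_i$, we always have $\gamma_i\geq L_1(s_i)$, and part 1 follows.

\emph{Converse for part 2.} The claimed region is closed, convex, and closed under increasing a coordinate. By relabeling, it therefore suffices to show the following: for all weights $\lambda_3\geq\lambda_2\geq\lambda_1\geq0$ there is a $u\in[u_-,u_+]$ such that every achievable triple has $\lambda\cdot\gamma\geq\lambda\cdot P(u)$.

Take a functional repair code and let nodes 1, 3, 2 fail in this order, with downloads $V_1,V_3,V_2$. Afterwards the content of node $i$ is a function of $V_i$. So $V_i$ gives SNR $s_i$, and any two downloads give SNR $s_0$. Let $S$ be the part of $V_2$ sent by node 3. It is a function of $V_2$ and also of $V_3$. The rest of $V_2$ is a function of $V_1$. Hence, for all $\tau$ and $\tau'$,
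\begin{align*}
H_{\tau'}(V_2)+H_{\tau'}(V_3)&\geq H_{\tau'}(V_2,V_3)+H_{\tau'}(S),\\
H_\tau(V_1)+H_\tau(S)&\geq H_\tau(V_1,V_2).
\end{align*}
With $\gamma_i\geq H_1(V_i)$ and Lemma \ref{conv.lem}(a) we get
\begin{align*}
\gamma_3&\geq L_1(s_3),\\
\gamma_2+\gamma_3&\geq L_1(s_2)+L_1(s_3)+B(0,\tau')+H_{\tau'}(S),\\
\gamma_1&\geq L_1(s_1)+A(0,\tau)-H_\tau(S).
\end{align*}
We add these with weights $\lambda_3-\lambda_2$, $\lambda_2$ and $\lambda_1$. The terms in $S$ satisfy
\[
\lambda_2H_{\tau'}(S)-\lambda_1H_\tau(S)\geq\inf_{w\geq0}\big[\lambda_2L_{\tau'}(w)-\lambda_1L_\tau(w)\big].
\]
If $\tau\leq\tau'$, this holds because the left side is nonnegative. If $\tau>\tau'$, choose $w$ with $L_\tau(w)=H_\tau(S)$ and use Lemma \ref{conv.lem}(b). Therefore
\begin{equation}
\lambda\cdot\gamma\geq\sum_{i=1}^3\lambda_iL_1(s_i)+\inf_{w\geq0}\big[\lambda_1A(w,\tau)+\lambda_2B(w,\tau')\big].\label{weighted.eq}
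\end{equation}

It remains to find a $u$ such that, with $\tau=\tau(u)$ and $\tau'=\tau'(u)$, the infimum is attained at $w=u$. The derivative of the bracket in $w$ has the sign of $\lambda_2\tau'-\lambda_1\tau+(\lambda_2-\lambda_1)\tau\tau'w$, which is nondecreasing in $w$. So consider the continuous function
\[
\Gamma(u)=\lambda_2\tau'(u)-\lambda_1\tau(u)+(\lambda_2-\lambda_1)\tau(u)\tau'(u)u.
\]
We need either $\Gamma(u)=0$, or $u=0$ and $\Gamma(0)\geq0$. If $u_+=s_0-s_1$ then $\tau(u_+)=0$, and if $u_+=\min\{s_2,s_3\}$ then $\tau'(u_+)=1$. In both cases $\Gamma(u_+)\geq0$. If $u_->0$, then $\tau'(u_-)=0$ and $\Gamma(u_-)\leq0$. Thus either $u_-=0$ and $\Gamma(0)\geq0$, or $\Gamma$ has a zero in $[u_-,u_+]$. For this $u$, the right side of (\ref{weighted.eq}) is $\lambda\cdot P(u)$.
\end{IEEEproof}

\section{General $n$ Nodes}

We chose to put the descriptions on edges. In the symmetric case this loses nothing for exact repair, whatever the source. An \emph{edge code} of rate $\beta$ consists of $\binom n2$ descriptions of $l\beta$ bits, one for each pair of nodes and stored at both. It is repaired by copying, with traffic $(n-1)\beta$.

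\begin{thm}[Repair by copying]\label{copy.thm}
Consider any i.i.d. source with bounded distortion measures, where the measure and the distortion level for a set $J$ depend only on $|J|$. Exact distributed repair is achievable with $\gamma_1=\cdots=\gamma_n=\gamma$ if and only if the distortions are achievable by an edge code of rate $\gamma/(n-1)$.
\end{thm}

\begin{IEEEproof}
Only one direction needs proof. Time share the repair code over all permutations of the nodes, so that every $S_{ji}$ has at most $l\beta$ bits, with $\beta=\gamma/(n-1)$. Assign $K_{ij}=(S_{ij},S_{ji})$ to the edge $\{i,j\}$. Because repair is exact, the download $V_i$ determines $M_i$, and hence all messages that node $i$ sends. So $V_i$ determines every $K_{ij}$ at node $i$. For $J\subset I_n\setminus\{i\}$ this gives
\[
H\big((K_{ij})_{j\in J}\,\big|\,(K_{ij})_{j\notin J\cup\{i\}}\big)\leq H\big(V_i\,\big|\,(S_{ji})_{j\notin J\cup\{i\}}\big)\leq|J|\,l\beta.
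\]
Although $K_{ij}$ has up to $2l\beta$ bits, Remark \ref{SW.rem} thus lets us bin it with just over $l\beta$ bits per block, using the same bin index at both ends. These bin indices form an edge code. From those at node $i$ one recovers $V_i$ and $M_i$, and the original decoders apply.
\end{IEEEproof}

This argument does not apply to functional repair, where a download need not determine the messages that the node sent earlier. Instead we average over a long random sequence of failures.

Fix a functional repair code. Let every node fail once, and after that let the failing nodes be i.i.d. uniform. Let $V_i$ be the latest download of node $i$. Let $C_i$ stand either for $V_i$, for all $i$, or for the current content $M_i$, for all $i$. Entropies are computed for a fixed failure sequence and then averaged over the sequence. Define
\begin{itemize}
\item $g_m(\tau)$ as the time average of $H_\tau(C_J|M_0)$, where $J$ is a uniform set of $m$ nodes;
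\item $\delta_m(\tau)$ as the time average of $H_\tau(V|C_J,M_0)$, where $V$ is the next download and $J$ is a uniform set of $m-1$ of the nodes that survive that failure.
\end{itemize}
All these entropies are at most $\sum_i\gamma_i$. We only use $\tau=1$ and one other value at a time, so we can take the time averages along one sequence of growing horizons for which they all converge. Finally, let $T_m=\sum_{j=1}^m(n-j)$ be the number of edges that meet $m$ given nodes. The next lemma plays the role that Han's inequality has in ordinary multiple descriptions. Inequalities of this kind for exact repair underlie \cite{TianLiu,SLT}.

\begin{lem}\label{avg.lem}
The ratio $\delta_m(\tau)/(n-m)$ is nonincreasing for $1\leq m\leq n-1$, and $\delta_n(\tau)=0$. Moreover $g_m(\tau)-g_{m-1}(\tau)\leq\delta_m(\tau)$. If $C_i=V_i$, equality holds and $g_m(\tau)/T_m$ is nonincreasing for $1\leq m\leq n$.
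\end{lem}

\begin{IEEEproof}
Fix the past failures, the next failing node $i$, and a set $J$ of $m-1\leq n-2$ survivors. Put $\Omega=(C_J,M_0)$. The messages from $J$ are functions of $\Omega$, so
\[
H_\tau(V|\Omega)\leq\sum_jH_\tau(S_{ji}|\Omega),
\]
where $j$ runs over the other $n-m$ survivors. Each $S_{ji}$ is a part of $V$ and a function of $(C_j,M_0)$, so
\[
H_\tau(V|\Omega,C_j)\leq H_\tau(V|\Omega)-H_\tau(S_{ji}|\Omega).
\]
Averaging over $j$, and then over everything else, gives $\delta_{m+1}\leq\frac{n-m-1}{n-m}\delta_m$. This proves the first sentence.

Let $g_m^t$ and $\delta_m^t$ be the quantities at time $t$, before time averaging. A uniform set $J$ of size $m$ contains the failing node $i$ with probability $m/n$. In that case $J\setminus\{i\}$ is a uniform set of $m-1$ nodes, and the new $C_i$ is a function of $(V,M_0)$. Otherwise $C_J$ does not change. By the chain rule,
\[
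g_m^{t+1}\leq\Big(1-\frac mn\Big)g_m^t+\frac mn\big(g_{m-1}^t+\delta_m^t\big),
\]
with equality if $C_i=V_i$. Since $g_m^t$ is bounded, averaging over $t$ gives $g_m-g_{m-1}\leq\delta_m$, again with equality if $C_i=V_i$. In that case $g_m/T_m$ is a weighted mean of the first $m$ terms of the nonincreasing sequence $\delta_j/(n-j)$, with weights $n-j$. Also $g_n=g_{n-1}$ and $T_n=T_{n-1}$.
\end{IEEEproof}

We return to the Gaussian source. From here on $D_0$ is the distortion required from all $n$ operational nodes together.

\begin{thm}[Distributed repair]\label{total.thm}
Let $n\geq2$. Suppose that node $i$ must give distortion $D_i$ and all nodes together must give $D_0$, with $0<D_0\leq D_i\leq1$ and no other constraints. For both exact and functional distributed repair, the minimum of $\sum_i\gamma_i$ is $\max_{0\leq\tau\leq1}\Psi(\tau)$, where
\[
\Psi(\tau)=2L_\tau(s_0)+\sum_{i=1}^n\big[L_1(s_i)-L_\tau(s_i)\big].
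\]
\end{thm}

\begin{IEEEproof}
For achievability we first arrange that, for some $\tau$,
\begin{equation}
\sum_{i=1}^n\phi_\tau(s_i)=2\phi_\tau(s_0).\label{balance.eq}
\end{equation}
If the left side is the larger one at $\tau=0$, we raise $s_0$, which does not change $\Psi(0)$. If it is the smaller one at $\tau=1$, we raise the $s_i$ towards $s_0$, which does not change $\Psi(1)$. Otherwise (\ref{balance.eq}) holds for some $\tau$ by continuity.

Form a circle from consecutive arcs of lengths $\phi_\tau(s_1),\ldots,\phi_\tau(s_n)$. Since $s_i\leq s_0$, no arc is longer than half the circle. Let $w_{ij}$ be the length of the part of arc $i$ that lies opposite arc $j$. Then $w_{ij}=w_{ji}$, the weights at node $i$ sum to $\phi_\tau(s_i)$, and the sum over all edges is $\phi_\tau(s_0)$. Use (\ref{cov.eq}) with $\sigma=\tau$ on the edges of positive weight. By (\ref{noise.eq}), node $i$ has SNR $s_i$ and the full set has SNR $s_0$. Each edge belongs to two nodes, so (\ref{star.eq}) and (\ref{noise.eq}) give
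\[
\sum_i\gamma_i=\sum_i\big[L_1(s_i)+h(Q_{E_i})\big]-2h(Q)=\Psi(\tau).
\]

For the converse take $C_i=V_i$ and any $\tau$. Lemma \ref{avg.lem} gives $ng_1(\tau)\geq2g_n(\tau)$. With Lemma \ref{conv.lem}(a),
\[
\sum_i\gamma_i\geq ng_1(1)\geq\sum_i\big[L_1(s_i)-L_\tau(s_i)\big]+2g_n(\tau)\geq\Psi(\tau).
\]
\end{IEEEproof}

For even $n$ and equal $D_i$, the circle pairs the nodes off. The total traffic is then minimized by making $n/2$ descriptions and storing each of them twice.

Next we allow a repair node, and move the first constraint from single nodes to sets of $k$ nodes. Let $d(\theta\|p)=\theta\log\frac\theta p+(1-\theta)\log\frac{1-\theta}{1-p}$.

\begin{thm}[Repair node]\label{node.thm}
Let $1\leq k\leq n-1$. Suppose that any $k$ nodes must give distortion $D$ and all $n$ must give $D_0$, with $0<D_0\leq D\leq1$ and no other constraints. Let the repair node have rate $0\leq R_r<\frac12\log(1/D_0)$, and put
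\[
v=2^{-2R_r},\qquad\theta=\frac{T_k}{T_n}=\frac{k(2n-k-1)}{n(n-1)},\qquad p=\frac{v-D}{v-D_0}.
\]
For both exact and functional repair, the least common traffic $\gamma_1=\cdots=\gamma_n$ is
\[
\gamma^*=\begin{cases}
\dfrac1n\log\dfrac v{D_0} & p\leq\theta,\\[2ex]
\dfrac1{n\theta}\log\dfrac vD & \dfrac1D\geq\dfrac\theta{D_0}+\dfrac{1-\theta}v,\\[2ex]
\dfrac1n\log\dfrac v{D_0}+\dfrac{d(\theta\|p)}{n\theta} & \text{otherwise.}
\end{cases}
\]
\end{thm}

\begin{IEEEproof}
Let $s=1/D-1$ and $u=1/v-1$, so that $R_r=L_1(u)$ and $u<s_0$. Put
\[
\Phi(\tau)=L_1(s)-L_\tau(s)+\theta L_\tau(s_0)-L_1(u)+(1-\theta)L_\tau(u).
\]
We show that $\gamma^*=\frac{n-1}{T_k}\max_{0\leq\tau\leq1}\Phi(\tau)$, and then evaluate the maximum.

For achievability write $\sigma=\tau/(1+\tau u)$. We arrange that $\phi_\sigma(s-u)=\theta\phi_\sigma(s_0-u)$ for some $\tau$. If the left side is the larger one at $\tau=0$, we raise $s_0$, which does not change $\Phi(0)$. If it is the smaller one at $\tau=1$, we raise $s$, which does not change $\Phi(1)$. Otherwise we use continuity.

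Take (\ref{cov.eq}) on all $T_n$ edges with equal weights $\phi_\sigma(s_0-u)/T_n$. Put first in the order an observation $U_0$ of SNR $u$ with independent noise, omitted if $u=0$. Together with $U_0$, any $T_k$ edges have SNR $s$ and all edges have SNR $s_0$. Lemma \ref{code.lem} gives indices $K_0$ and $K_e$. Up to terms that vanish with $\epsilon$, we have $H(K_0)/l=L_1(u)$: the lemma gives the upper bound, and the rate-distortion function gives the lower bound.

Time share this code over all permutations of the edges. Then $H(K_F|K_0)/l$ depends only on $|F|$, and we call it $\eta(|F|)$. Averaging $\rho(\{0\}\cup F)$ over the sets with $|F|=T_k$ gives, up to vanishing terms,
\begin{align*}
\eta(T_k)&\leq L_1(s)-L_1(u)+h(Q_F)-\theta h(Q)\\
&=L_1(s)-L_1(u)-L_\sigma(s-u)+\theta L_\sigma(s_0-u)=\Phi(\tau),
\end{align*}
where $Q$ is the noise on all edges and we used (\ref{noise.eq}) and (\ref{shift.eq}). By submodularity $\eta$ is concave, and $\eta(0)=0$, so $\eta(T_k)-\eta(T_k-j)\leq j\,\eta(T_k)/T_k$. By Remark \ref{SW.rem} we can therefore bin each $K_e$ at a rate just above $\eta(T_k)/T_k$ and still decode any $T_k$ edges, given $K_0$.

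The repair node stores $K_0$, compressed to its entropy. Each operational node stores a copy of this and the bin indices of its $n-1$ edges. Any $k$ nodes hold $T_k$ bin indices, and all nodes together can decode every edge. In a repair each survivor sends one bin index, so traffic $\frac{n-1}{T_k}\Phi(\tau)$ is achievable.

For the converse take $C_i=V_i$ and any $\tau$. The pair $(V_J,M_0)$ determines $M_J$. Lemma \ref{conv.lem}(a), applied to this pair, and Lemma \ref{avg.lem} give
\begin{align*}
\frac{T_k}{n-1}\gamma&\geq\frac{T_k}{T_1}g_1(1)\geq g_k(1),\\
g_k(1)-g_k(\tau)&\geq L_1(s)-L_\tau(s)-H_1(M_0)+H_\tau(M_0),\\
g_k(\tau)&\geq\theta g_n(\tau)\geq\theta\big[L_\tau(s_0)-H_\tau(M_0)\big].
\end{align*}
Write $H_1(M_0)=L_1(w)$, where $0\leq w\leq u$. By Lemma \ref{conv.lem}(b),
\[
-H_1(M_0)+(1-\theta)H_\tau(M_0)\geq-L_1(w)+(1-\theta)L_\tau(w).
\]
The right side is nonincreasing in $w$, so we may replace $w$ by $u$. Adding the three lines gives $\frac{T_k}{n-1}\gamma\geq\Phi(\tau)$.

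Finally, $\frac{n-1}{T_k}=\frac2{n\theta}$, and since $D=(1-p)v+pD_0$,
\begin{equation}
2\Phi(\tau)=\theta\log\frac v{D_0}+\log\frac{r^\theta}{1-p+pr},\qquad r=\frac{\tau+(1-\tau)D_0}{\tau+(1-\tau)v}.\label{r.eq}
\end{equation}
Here $r$ ranges over $[D_0/v,1]$, and the derivative in $r$ has the sign of $\theta(1-p)-p(1-\theta)r$. In the three cases of the theorem the maximum is at $r=1$, at $r=D_0/v$, and at $r=\frac{\theta(1-p)}{p(1-\theta)}$, respectively. Substitution gives the stated values.
\end{IEEEproof}

As $R_r$ grows from 0 to $\frac12\log(1/D_0)$, the traffic falls to zero, and we pass from distributed repair to the non-collaborative repair of \cite{HYKL}. The repair node is used differently than in that paper. There it holds parity information and nothing for the common codeword. To minimize traffic it can hold the common codeword alone.

For $R_r=0$, the edge code above is the two-level code of \cite{PPR,WV2} with $\binom n2$ descriptions. The converse in \cite{WV2} concerns that fixed set of descriptions and assumes that every $T_k$ of them give distortion $D$. Theorem \ref{node.thm} shows that no other way of storing and repairing needs less traffic. This code stores just what it downloads. For $k=1$, no code with optimum traffic can store less.

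\begin{cor}\label{storage.cor}
In Theorem \ref{node.thm} let $k=1$, and let there be no repair node. If every node stores at most $lR$ bits at all times, then exact or functional repair with traffic $\gamma$ requires
\[
R+\frac{n-2}2\gamma\geq\frac n2\gamma^*.
\]
In particular, the least storage at traffic $\gamma^*$ is $R=\gamma^*$.
\end{cor}

\begin{IEEEproof}
Take $C_i=M_i$ and put $\Delta=L_1(s)-L_\tau(s)$. Each content and each download gives SNR $s$, so Lemma \ref{conv.lem}(a) yields $g_1(\tau)\leq R-\Delta$ and $\delta_1(\tau)\leq\gamma-\Delta$. With Lemma \ref{avg.lem},
\[
L_\tau(s_0)\leq g_n(\tau)\leq g_1(\tau)+\sum_{m=2}^{n-1}\frac{n-m}{n-1}\delta_1(\tau)\leq R+\frac{n-2}2\gamma-\frac n2\Delta.
\]
Now use $\gamma^*=\max_\tau[\Delta+\frac2nL_\tau(s_0)]$.
\end{IEEEproof}

\subsection{Example: comparison with layered coding}

Let $R_r=0$, $k\leq n-2$ and $D_0<D<1$. The layered approach quantizes the source to distortion $D$, refines it to $D_0$, and stores each layer with its own minimum bandwidth regenerating code \cite{Dimakis,Shah}. A layer that must be readable from $m$ nodes costs $(n-1)/T_m$ times its rate in traffic. The total is
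\[
\gamma_{\mathrm{layer}}=\frac1n\log\frac1{D_0}+\frac{1-\theta}{n\theta}\log\frac1D.
\]
This is always strictly larger than $\gamma^*$. To see it, put $y=1-p+pr=\tau+(1-\tau)D$ in (\ref{r.eq}). Then $r^\theta/y\leq y^{\theta-1}\leq D^{\theta-1}$. The first inequality is strict unless $\tau=1$, and the second is strict unless $\tau=0$. So the optimality of separate coding for lossless layers \cite{SLT} does not carry over to Gaussian descriptions.

For instance, take $n=3$, $k=1$, $D=1/4$ and $D_0=1/16$. A repair that decodes all codewords of the survivors, as in \cite{HYKL}, downloads at least $\frac12\log16=2$ bits per sample. Layering needs $5/3$ bits. The optimum is $\frac43+\frac12d(\frac23\|\frac45)\approx1.368$ bits.

\section{Conclusion}

The repair traffic of Gaussian multiple descriptions can be found exactly for three nodes, and for $n$ nodes with individual and central constraints or with the two symmetric levels of Theorem \ref{node.thm}. The optimum codes share correlated descriptions between pairs of nodes, and functional repair gains nothing in these cases. We have not determined the whole traffic region for $n\geq4$, the traffic for three or more distortion levels, or the tradeoff with storage beyond Corollary \ref{storage.cor}.

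\appendices

\section{Proof of Lemma \ref{code.lem}}

We use the Poisson functional representation of Li and El Gamal \cite[Section II]{LiElGamal}, who also apply it successively to multiple descriptions. For random variables $T,U$ with $I(T;U)<\infty$, it provides a random element $\mathcal C$, independent of $T$, that contains an i.i.d. codebook $\tilde U(1),\tilde U(2),\ldots$ drawn from $P_U$. It also provides a positive integer $K$, a function of $(T,\mathcal C)$, such that $(T,\tilde U(K))$ has the law of $(T,U)$ and $E[\log K]\leq I(T;U)+2$.

Apply this for $e=1,\ldots,N$ in turn, with $T=(X^l,U_{I_{e-1}}^l)$, $U=U_e^l$, and independent $\mathcal C_e$. Write $\mathcal C=(\mathcal C_1,\ldots,\mathcal C_N)$. The chosen codewords $U_e^l=\tilde U_e(K_e)$ have the prescribed joint law with $X^l$. So the linear estimate from $U_F^l$ has distortion $\mathrm{Var}(X|U_F)$ on average over $\mathcal C$.

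Fix $\nu>0$, and let $q$ be the distribution on the positive integers with $q(j)$ proportional to $j^{-1-\nu}$. If the indices in $F$ were drawn from $q$, independently of each other and of $\mathcal C$, the chosen codewords would be independent with laws $P_{U_e^l}$. Data processing for relative entropy therefore gives
\begin{align*}
\sum_{e\in F}E[-\log q(K_e)]-H(K_F|\mathcal C)&=D_{\mathrm{KL}}\big(P_{\mathcal CK_F}\,\big\|\,P_{\mathcal C}\times q^{\otimes|F|}\big)\\
&\geq l\Big(\sum_{e\in F}h(U_e)-h(U_F)\Big).
\end{align*}
Also $E[-\log q(K_e)]\leq(1+\nu)\,l\,I(U_e;X,U_{I_{e-1}})+c_\nu$, where $c_\nu$ does not depend on $l$. Since $\rho(F)=h(U_F)-\sum_{e\in F}h(U_e|X,U_{I_{e-1}})$, we get $H(K_F|\mathcal C)\leq l(\rho(F)+\epsilon/2)$ for all $F$, by taking $\nu$ small and then $l$ large.

For each value of $\mathcal C$ the indices are functions of $X^l$. Consider the finite-dimensional vector of their entropies and distortions for all $F$. Its mean over $\mathcal C$ is a convex combination of finitely many of its values, so time sharing among finitely many deterministic codes approaches it. Finally, replace every index $K_e$ by $\min\{K_e,j\}$ with $j$ large. This makes the indices finite-valued and increases no entropy. By martingale convergence, the minimum distortions approach their previous values as $j\to\infty$.

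\section{Proof of Lemma \ref{conv.lem}}

Since $H_0(V)=0$, the cases $\tau=0$ and $\tau'=0$ are trivial. The case $\tau=1$ follows by taking limits, because $I(V;Y_\tau)\leq I(X^l;Y_\tau)\to0$ as $\tau\to1$. So let $0<\tau<1$ and put $z=\tau/(1-\tau)$. Then $Y_\tau$ is equivalent to $X^l+\sqrt z\,G^l$.

(a) Let $\hat X^l$ be an estimate from $V$ with distortion at most $D=1/(1+s)$. Its error is independent of $G^l$, so a convex combination of $\hat X^l$ and $X^l+\sqrt z\,G^l$ has distortion at most $(1/D+1/z)^{-1}=\tau/(1+\tau s)$. Given $Y_\tau$, the source is Gaussian with variance $\tau$ per letter. The Gaussian maximum entropy bound gives
\[
lH_\tau(V)=h(X^l|Y_\tau)-h(X^l|V,Y_\tau)\geq lL_\tau(s).
\]
Similarly, $\sqrt{1-\tau}\,\hat X^l$ estimates $Y_\tau$ with distortion at most $\tau+(1-\tau)D=(1+\tau s)/(1+s)$. Hence
\[
l\big(H_1(V)-H_\tau(V)\big)=h(Y_\tau)-h(Y_\tau|V)\geq l\big(L_1(s)-L_\tau(s)\big).
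\]

(b) Costa's inequality \cite{Costa} states that, for a random vector $T^l$ with a density and finite second moment, independent of $G^l$, the function $2^{2h(T^l+\sqrt z\,G^l)/l}$ is concave in $z\geq0$. Apply it to $X^l$ conditioned on each value of $V$. A weighted geometric mean of positive concave functions is concave, so
\[
\mathcal N(z)=2^{2h(X^l+\sqrt z\,G^l|V)/l}
\]
is concave. From $lH_\tau(V)=I(X^l;V)-I(Y_\tau;V)$ we get
\[
2^{2H_\tau(V)}=\frac{\mathcal N(z)}{(1+z)\mathcal N(0)},\qquad\text{so}\qquad
\frac{2^{2H_\tau(V)}-1}\tau=\frac{\mathcal N(z)-\mathcal N(0)}{z\,\mathcal N(0)}-1.
\]
By concavity the last expression is nonincreasing in $z$, and hence in $\tau$. It equals $w$ at $\tau$, so it is at least $w$ at $\tau'$. This is the claim.

\begin{thebibliography}{99}

\bibitem{EC} A. El Gamal and T. M. Cover, ``Achievable rates for multiple descriptions,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, 1982.

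\bibitem{Ozarow} L. Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol. 59, 1980.

\bibitem{HYKL} A. H{\o}st-Madsen, H. Yang, M. Kim, and J. Lee, ``Repair of multiple descriptions on distributed storage,'' arXiv:1706.03436, 2017.

\bibitem{Dimakis} A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

\bibitem{HYKL2} A. H{\o}st-Madsen, H. Yang, M. Kim, and J. Lee, ``Repair rates for multiple descriptions on distributed storage,'' \emph{Entropy}, vol. 24, 2022.

\bibitem{ChanHo} T. H. Chan and S.-W. Ho, ``Robust multiple description coding: Joint coding for source and storage,'' in \emph{Proc. IEEE ISIT}, 2013.

\bibitem{KCO} D. Kapetanovi\'c, S. Chatzinotas, and B. Ottersten, ``Index assignment for multiple description repair in distributed storage systems,'' in \emph{Proc. IEEE ICC}, 2014.

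\bibitem{TianLiu} C. Tian and T. Liu, ``Multilevel diversity coding with regeneration,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.

\bibitem{SLT} S. Shao, T. Liu, and C. Tian, ``Multilevel diversity coding with regeneration: Separate coding achieves the MBR point,'' in \emph{Proc. CISS}, 2016.

\bibitem{Shah} N. B. Shah, K. V. Rashmi, P. V. Kumar, and K. Ramchandran, ``Distributed storage codes with repair-by-transfer and non-achievability of interior points on the storage-bandwidth tradeoff,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.

\bibitem{PPR} S. S. Pradhan, R. Puri, and K. Ramchandran, ``$n$-channel symmetric multiple descriptions, Part I: $(n,k)$ source-channel erasure codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.

\bibitem{WV1} H. Wang and P. Viswanath, ``Vector Gaussian multiple description with individual and central receivers,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.

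\bibitem{WV2} H. Wang and P. Viswanath, ``Vector Gaussian multiple description with two levels of receivers,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

\bibitem{Chen} J. Chen, ``Rate region of Gaussian multiple description coding with individual and central distortion constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.

\bibitem{LiElGamal} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.

\bibitem{Costa} M. H. M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.

\end{thebibliography}

\end{document}
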